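# The Exact Worst-Case Iteration Threshold for Stabilization by Matrix-Free Instant MPC

Claude

*Autonomous unpublished manuscript*

**Abstract**—Instant model predictive control (iMPC) lets an optimization algorithm drive the plant before the algorithm has converged. This letter determines how many iterations per sample such a scheme needs in the worst case. The controller is matrix-free: it accesses the model only through $\ell\ge1$ successive iterations per sampling period, each of which evaluates the prediction equations and one product with their transpose. The plants are linear and of arbitrary order, with $\|A-aI\|\le r$ and a prediction matrix of condition number at most $\kappa$. Without inequality constraints, this class can be exponentially stabilized, with a common horizon and common constants, if and only if
$$(a+r/q)\,q^{\ell}<1,\qquad q=\frac{\kappa-1}{\kappa+1}.$$
Necessity holds for all matrix-free algorithms, including nonlinear and randomized ones. Sufficiency is shown by a leaky primal-dual iteration combined with a predictor. In particular, one iteration per sample stabilizes the class $\|A\|\le r$ only if $r<1$, however well conditioned the problem is. When the left-hand side exceeds one, every fixed-step linear algorithm diverges on some second-order plant.

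## I. INTRODUCTION

Model predictive control (MPC) computes its input from an optimal control problem, and the plant keeps moving during the computation. The speed of the processor therefore affects stability as well as performance. This letter asks how much computation stability requires.

Many schemes save computation by acting on an unfinished solution [1]–[5]. The iMPC of Yoshida, Inoue, and Hatanaka [1] is an extreme case. Its concept is to use the first iterate of the optimizer, and its realization is a primal-dual gradient flow that needs no solver or matrix factorization. The stability theorem of [1] rests on dissipativity and applies to plants that are already stable. Other algorithms and unstable plants are left there for future work.

Later analyses give iteration counts or sampling periods that suffice for a given algorithm [3]–[5]. They do not say what a better algorithm could achieve. Lower bounds for all algorithms are known for static problems [6], [7]. These do not settle the question either, because a controller can reuse all of its earlier work and never has to solve a problem accurately.

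We prove a lower bound for every controller that accesses the model in the way iMPC does, and we construct a controller that attains it when there are no inequality constraints. The result is an exact worst-case threshold. It plays a role for computation similar to that of the data-rate theorem [8] for communication. For plants of arbitrary order with $\|A\|\le r$, where $r\ge1$, and condition number at most $\kappa$, the threshold reads
$$\ell>1+\frac{\ln r}{\ln\frac{\kappa+1}{\kappa-1}}. \tag{1}$$
One iteration per sample is spent on keeping up with the plant. Only the remaining iterations work against its instability.

Section II defines the plants and the controllers. Section III gives the algorithm, the lower bound, and the threshold. Section IV gives explicit examples, and Section V concludes the letter.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_{\mathcal D}$ is the orthogonal projection onto a subspace $\mathcal D$. We set $0^0=1$.

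## II. PROBLEM STATEMENT

### A. Plant System and Conditioning

The sampling period is the unit of time. The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{2}$$
As in [1], the MPC problem with horizon $N$ is
$$\underset{z}{\text{minimize}}\ f(z)\quad\text{subject to}\quad g(z)\le0,\quad h(z,x):=H_Nz+V_Nx=0. \tag{3}$$
Here $z=(u_0,\dots,u_{N-1},x_1,\dots,x_N)$, and the blocks of $h$ are
$$h_k=Ax_k+Bu_k-x_{k+1},\qquad k=0,\dots,N-1,\qquad x_0:=x.$$
The functions $f$ and $g$ do not depend on $(A,B)$. Fix $a\ge0$, $r>0$, and $\kappa>1$.

**Assumption 1.** The plant satisfies $\|A-aI\|\le r$, and a number $\sigma>0$ is given such that
$$\sigma^2I\preceq H_NH_N^\top\preceq\kappa^2\sigma^2I\qquad\text{for all }N\ge1.$$

The class of these plants, over all $n$, $m$, and $\sigma$, is denoted by $\mathcal P(a,r,\kappa)$. The choice $a=0$ bounds the gain of $A$. The choice $a=1$ describes plants that change little between samples.

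Every stabilizable plant belongs to such a class. Indeed, $\|H_N\|\le1+\|A\|+\|B\|$. If $A+BK$ is Schur stable, the recursion
$$x_0=0,\qquad u_k=Kx_k,\qquad x_{k+1}=(A+BK)x_k-e_k \tag{4}$$
solves $H_Nz=e$. It defines a right inverse of $H_N$ that is bounded uniformly in $N$.

### B. Matrix-Free MPC Framework

An Euler step of the algorithm in [1] uses the model twice: it evaluates $h$, and it multiplies a vector by $H_N^\top$. We keep this access to the model and allow any other computation.

**Definition 1.** A *matrix-free controller* with rate $\ell\in[1,\infty)$ and horizon $N$ knows $n,m,a,r,\kappa,\sigma,f,g$ and operates as follows.

1. Iteration $j=0,1,\dots$ occupies the time interval $[j/\ell,(j+1)/\ell]$. It consists of one evaluation of $h$ and one product with $H_N^\top$, in either order.
2. The arguments of these two operations may depend on the states $x(s)$ with $s\le j/\ell$ and on the results of all earlier operations.
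3. The input $u(t)$ may depend on $x(0),\dots,x(t)$ and on the results of the iterations finished by time $t$.

These dependences are arbitrary measurable functions and may be randomized.

Momentum, shifted warm starts, conjugate gradients, and model identification from past results are all allowed. The concept of iMPC corresponds to $\ell=1$. Section III-D treats the idealization in which the iteration takes no time.

We call $\mathcal P(a,r,\kappa)$ *stabilizable at rate $\ell$* if there are a horizon $N$, a matrix-free controller with this rate and horizon, and constants $C>0$ and $\nu\in(0,1)$ with the following property. For every plant in the class and every $x(0)$,
$$\|x(t)\|\le C\nu^t\|x(0)\|\qquad\text{for all }t\ge0. \tag{5}$$
A randomized controller need only satisfy (5) with probability at least $1/2$.

This definition does not require the input to be optimal or to respect $g\le0$. Our lower bounds therefore remain valid under such additional requirements. Sufficiency is claimed only without inequality constraints.

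## III. ITERATION THRESHOLD FOR INSTANT MPC

Define
$$q:=\frac{\kappa-1}{\kappa+1},\qquad \mu_p:=\Big(a+\frac rp\Big)p^{\ell}\quad(0<p<1),\qquad \mu:=\mu_q .$$

We first explain where $\mu$ comes from. Consider the complex scalar plants $A=a+rw$, $B=c(1-pw)$ with $|w|=1$. All of them are controllable. At the point $w=1/p$, which lies outside the family, $B$ vanishes and the pole $a+r/p$ cannot be moved. By time $t$, a linear algorithm can only produce powers of $w$ up to $w^{\ell t}$. An expression of this degree can shrink by at most the factor $p^{\ell t}$ between $w=1/p$ and its maximum on the unit circle. Hence the state has size at least $\mu_p^t$ for some member of the family.

Below we construct a controller that attains this rate. We then show that no matrix-free controller improves on it.

### A. Realization Attaining the Threshold

The controller works in periods of $T\ge2$ samples and has horizon $N=2T$. Each period contains at least $M:=\lfloor\ell T\rfloor-1$ complete iterations.

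At the start of a period, the controller measures the state $x$ and holds a plan
$$\bar z=(\bar u,\bar x)=(\bar u_0,\dots,\bar u_{T-1},\bar x_1,\dots,\bar x_T).$$
The first plan is zero. The inputs $\bar u_k$ are applied during the period. Meanwhile, starting from $\xi^0=\bar x$, $z^0=0$, and $\lambda^0=0$, the controller performs the following steps for $i=0,\dots,M-1$:
$$
\begin{aligned}
e^i&=H_T(\bar u,\xi^i)+V_Tx,\\
\xi^{i+1}_k&=\xi^i_k+\sum_{s=0}^{k-1}a^{k-1-s}e^i_s,\qquad k=1,\dots,T,\\
\lambda^{i+1}&=q^2\lambda^i+H_Tz^i+V_T\xi^i_T,\\
z^{i+1}&=z^i-(1-q)^2\sigma^{-2}H_T^\top\lambda^{i+1}.
\end{aligned}\tag{6}
$$
The plan for the next period is $z^M$.

Both residuals in (6) come from one evaluation of $h$ on the concatenated trajectory of length $2T$. The last line needs one product of $H_{2T}^\top$ with $(\lambda^{i+1},0)$. Thus (6) is one iteration in the sense of Definition 1.

The first two lines predict the state at the end of the period. The last two are a primal-dual iteration with a leak in the multiplier, as in [1]. They approach the optimizer of (3) for $f(z)=\|z\|^2$ without inequality constraints, starting from the predicted state.

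**Lemma 1.** Let $\omega:=\kappa/\sqrt{1+\kappa^2}$ and $\nu>\max\{\mu,\omega\}$. There are $T$ and $C$, depending only on $(a,r,\kappa,\ell,\nu)$, such that the controller (6) achieves
$$\|x(t)\|+\|u(t)\|\le C\nu^t\|x(0)\|,\qquad t\ge0,$$
for every plant in $\mathcal P(a,r,\kappa)$.

*Proof:* See Appendix A.

The ingredients of (6) are classical: the heavy-ball method [9], waveform relaxation [10], and optimization from a predicted state [11]. They attain the threshold because they run simultaneously. Each correction of the prediction enters the optimizer as soon as it is available.

### B. Lower Bound

Let $U$ be an orthogonal $n\times n$ matrix, and let $0<p<1$ and $c>0$. Consider the plant
$$A=aI+rU,\qquad B=c(I-pU). \tag{7}$$
The matrix $H_NH_N^\top$ is the sum of $\operatorname{diag}(BB^\top,\dots,BB^\top)$ and a positive semidefinite matrix of norm at most $(1+a+r)^2$. The singular values of $B$ lie in $[c(1-p),c(1+p)]$. Moreover, $p<q$ is equivalent to $1+p<\kappa(1-p)$. These facts prove the next lemma.

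**Lemma 2.** Suppose that $p<q$ and
$$c^2\ge\frac{(1+a+r)^2}{\kappa^2(1-p)^2-(1+p)^2}.$$
Then (7) belongs to $\mathcal P(a,r,\kappa)$, with $\sigma=c(1-p)$, for every orthogonal $U$.

A typical plant of this form is hard for every controller.

**Theorem 1.** Let $U$ in (7) be uniformly distributed on the orthogonal group, and let $x(0)$ be a fixed unit vector. Let $\gamma:=(1-p^2)^{-1/2}$ and $0<\eta\le1/2$. Consider any matrix-free controller with rate $\ell\ge1$ and horizon $N$ whose prior data do not depend on $U$. With probability at least $1-2n\,e^{-\eta^2n/200}$,
$$\|x(t)\|\ge\frac1\gamma\left(\frac{\mu_p}{(1+3\gamma\eta)^{3\ell}}\right)^{t}\qquad\text{for all }0\le t\le\frac{\eta^2n}{300N\ell}. \tag{8}$$

*Proof:* See Appendix B.

If $\mu>1$, we may take $p$ close to $q$ and $\eta$ small. Every controller then suffers an overshoot that is exponential in $n/N$ on some plant of the class. The time window in (8) has the best possible order, since a controller can read all of $(A,B)$ in $\lceil(n+m)/N\rceil$ iterations.

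The plants (7) also fit the continuous-time setting of [1]. On the event $\det U=1$, which has probability $1/2$, the matrix $A$ almost surely has no eigenvalue in $(-\infty,0]$. Its principal logarithm then exhibits (7) as a zero-order-hold discretization.

### C. Necessary and Sufficient Condition

Combining the two bounds gives the main result.

**Theorem 2.** Let $a\ge0$, $r>0$, $\kappa>1$, and $\ell\ge1$. The class $\mathcal P(a,r,\kappa)$ is stabilizable at rate $\ell$, in the sense of Section II-B, if and only if
$$\mu=\Big(a+\frac rq\Big)q^{\ell}<1. \tag{9}$$
If $\mu\ge1$, then $\mu$ is the infimum of the growth factors $\nu$ for which a matrix-free controller of rate $\ell$ can achieve (5) on the class.

*Proof:* See Appendix C.

We now compare this result with earlier work. The conditions in [1]–[5] are sufficient conditions for given optimizer dynamics. To our knowledge, no necessary and sufficient condition on the iteration rate that holds for all matrix-free algorithms has been published.

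For a single linear system of equations, Dereziński, Epperly, and Meyer [7] prove that randomized algorithms need $\Omega(\kappa\log(1/\varepsilon))$ products to reach accuracy $\varepsilon$; see also [12]. Our proof shares with these works the device of conditioning a random orthogonal matrix on the products already observed. A threshold such as (9) also requires the exact exponent and an account of the products performed by the plant. The certificate constructed in Appendix B supplies both.

Chen and Hazan [13] prove an exponential lower bound for controlling an unknown plant from its trajectory alone. Here the controller can also query the model, and Theorem 2 identifies the query rate at which the exponential overshoot disappears. The lower bounds in [14], [15] concern the tracking of an optimizer whose motion is not affected by a control input.

**Remark 1.** (One iteration per sample) For $a=0$ and $\ell=1$, condition (9) is $r<1$, whatever the value of $\kappa$. The stability theorem of [1] uses the plant storage $\frac12\|x\|^2$ and forces the state block of the supply rate to be negative definite, which implies $\|A\|<1$. Viewed as a condition on $\|A\|$, this restriction cannot be relaxed by any matrix-free controller of rate one.

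Unstable plants are not excluded if more is known about $A$. For $a=1$ and $\ell=1$, condition (9) is
$$r<\frac{2}{\kappa+1}.$$
One iteration per sample then stabilizes the whole class, including its unstable members.

**Remark 2.** (Cost of prediction) The plant grows by at most $a+r$ per sample, and the optimal static method contracts by $q$ per iteration. One might therefore expect the condition $(a+r)q^\ell<1$. Theorem 2 shows that this is not sufficient. Applying $A-aI$ also costs an iteration, and so $r$ is replaced by $r/q$. For $a=0$, this is the leading term $1$ in (1).

**Remark 3.** (Scope) The rate $\ell$ counts successive uses of the model. Parallel evaluations merely enlarge $N$, whereas a stage-by-stage simulation of $N$ steps counts as $N$ iterations. Plant-specific matrices computed offline lie outside Definition 1. Examples are a prestabilizing gain, a Riccati terminal cost, and the projection matrix suggested in [1]. Ideal analog integration of a flow also lies outside it.

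### D. Extensions of the Lower Bound

*1) Iterations that take no time:* Suppose that $\ell$ is an integer and that $\ell$ iterations are completed between measuring $x(t)$ and applying $u(t)$. In Appendix B, give each iteration and each plant step its own level. There are then $\ell+1$ levels per sample, so (9) with $\ell+1$ in place of $\ell$ is necessary. The idealization thus saves at most one iteration per sample.

It does not make a single iteration sufficient for general unstable plants.

**Corollary 1.** Let $\ell=1$, and allow $u(t)$ to depend on the iteration started at time $t$. For every $r>1$, there is $\kappa$ such that $\mathcal P(0,r,\kappa)$ is still not stabilizable.

*Proof:* See Appendix D.

*2) Sampling faster than the prediction step:* In [3] and [5], the loop may be sampled faster than the prediction model. Suppose that there are $d$ samples and $\ell\ge d$ iterations per prediction step. Take $A=(a+r)I$ and $B$ as in (7); the proof of Lemma 2 still applies. On the finer grid, this plant has the form (7) with $(a,r,\ell)$ replaced by $((a+r)^{1/d},0,\ell/d)$ and a different $c$.

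Appendix B is valid for $r=0$ and shows that $(a+r)q^\ell<1$ is necessary. This inequality implies (9) with $\ell+1$ in place of $\ell$. Faster sampling therefore saves at most one iteration per prediction step.

## IV. EXPLICIT EXAMPLES

Theorem 1 needs $n$ to be large compared with $N$, because it covers controllers that identify the model. For the usual first-order methods, the same rate appears on explicit plants and at every horizon.

Let $m=n$. A *span controller* has the timing of Definition 1. Each $u(t)$, and each $n$-dimensional block of an argument, is a real linear combination of available states and blocks of available results. The coefficients may depend on the plant in any way, so line searches and offline tuning are allowed.

A span controller is *fixed-step* if it is a linear recursion with finite, initially zero memory and bounded coefficients that do not depend on $(A,B)$. The coefficients may vary with time. Algorithm (6) is fixed-step. So is the Euler discretization of the algorithm in [1], started at zero, with fixed parameters, scalar quadratic weights, and no inequality constraints.

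**Theorem 3.** Consider the plant (7), any rate $\ell\ge1$, and any horizon.

(i) Let $U$ be the cyclic shift of the coordinates and $x(0)$ a coordinate vector. Every span controller satisfies
$$\|x(t)\|\ge\sqrt{1-p^2}\;\mu_p^t\qquad\text{for }0\le t<\frac{n}{2\ell}.$$

(ii) Let $n=2$, let $U$ be the rotation by $\varphi$, and let $x(0)\ne0$. For every fixed-step controller, the exponent $\chi(\varphi):=\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|$ satisfies
$$\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\varphi)\,\frac{1-p^2}{|1-pe^{\mathrm i\varphi}|^2}\,d\varphi\ \ge\ \ln\mu_p. \tag{10}$$
In particular, $\chi(\varphi)\ge\ln\mu_p$ on a set of angles of positive measure.

*Proof:* See Appendix E.

The cyclic shift is a classical hard example for Krylov methods [16]. Inequality (10) is analogous to the Poisson sensitivity integral [17]. It bounds a weighted average of the growth exponents, and no choice of step sizes can lower that bound.

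For a numerical instance, take $\kappa=100$, $p=0.98$, and $c=8$. Lemma 2 applies in both of the following cases.

- **Case 1:** $a=0$ and $r=1.1$. For $\ell=5$, we have $\mu_p=1.1\cdot0.98^4>1.014$. Every fixed-step controller is therefore unstable on some second-order plant of the class. For $\ell=6$, we have $\mu=1.1\,(99/101)^5<0.996$, and (6) stabilizes the whole class for large $T$.
- **Case 2:** $a=1$ and $\ell=1$. For $r=0.019$, algorithm (6) stabilizes the whole class for large $T$. For $r=0.021$, we have $\mu_p=1.001$, and every fixed-step controller fails on a second-order plant.

## V. CONCLUDING REMARKS

We determined when a matrix-free controller with $\ell\ge1$ iterations per sample can uniformly stabilize the class $\mathcal P(a,r,\kappa)$. At one iteration per sample, the contractivity assumed in the dissipativity analysis of iMPC is the best possible condition on $\|A\|$. Stabilizing a larger class of this form requires the additional iterations in (1).

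The threshold is a worst-case statement, and particular plants may be easier. Three questions remain open here: the threshold for $\ell<1$, sufficiency under inequality constraints, and whether a time-invariant algorithm attains (9). The last question arises because (6) uses one measurement per period, and the period supplied by our proof grows as $\mu$ approaches one.

## APPENDIX

### A. Proof of Lemma 1

Write $H=H_T$ and $V=V_T$. Since $A$ and $-I$ are submatrices of $H_2$,
$$\|A\|\le\kappa\sigma,\qquad 1\le\kappa\sigma. \tag{11}$$
Let $\Lambda:=\max\{1,a+r/q\}$. Then $\|A\|\le\Lambda$ and $r/(\Lambda-a)\le q$. For a given period, define
$$\|e\|_\Lambda:=\sum_{k=0}^{T-1}\Lambda^{T-1-k}\|e_k\|,\qquad S:=\|\bar x_T\|+\|H\bar z+Vx\|_\Lambda .$$
Let $x^+$ and $S^+$ denote $x$ and $S$ for the next period. We bound $S^+$ in terms of $S$.

*Step 1: The predictor.* Put $\Delta_k=\xi^{i+1}_k-\xi^i_k$ and $\Delta_0=0$. Then $\Delta_{k+1}=a\Delta_k+e^i_k$, so
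$$e^{i+1}_k=e^i_k+A\Delta_k-\Delta_{k+1}=(A-aI)\sum_{s<k}a^{k-1-s}e^i_s .$$
Exchanging the order of summation gives
$$\|e^{i+1}\|_\Lambda\le r\sum_{j\ge1}a^{j-1}\Lambda^{-j}\,\|e^i\|_\Lambda=\frac r{\Lambda-a}\|e^i\|_\Lambda\le q\|e^i\|_\Lambda .$$
The true state after $k$ samples of the period differs from $\xi^i_k$ by $\sum_{s<k}A^{k-1-s}e^i_s$. This vector has norm at most $\|e^i\|_\Lambda$. Since $e^0=H\bar z+Vx$ and $\xi^0=\bar x$,
$$\|x^+\|\le S,\qquad\|x^+-\xi^i_T\|\le q^iS. \tag{12}$$

*Step 2: The optimizer.* Define
$$\rho^i:=Hz^i+Vx^+,\qquad d^i:=V(\xi^i_T-x^+),$$
$$G:=(1-q)^2\sigma^{-2}HH^\top,\qquad X:=\frac{(1+q^2)I-G}{2q}.$$
Because $\kappa(1-q)=1+q$, the spectrum of $G$ lies in $[(1-q)^2,(1+q)^2]$. Hence $\|G\|\le4$, and $X$ is symmetric with $\|X\|\le1$. Eliminating $\lambda$ from (6) gives
$$\rho^{i+1}=2qX\rho^i-q^2\rho^{i-1}-Gd^i,\qquad\rho^{-1}=\rho^0=Vx^+ .$$
Let $W_k$ be the Chebyshev polynomial of the second kind of degree $k$, evaluated at $X$. Then $\|W_k\|\le k+1$, and
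$$\rho^M=q^M(W_M-qW_{M-1})\rho^0-\sum_{i=0}^{M-1}q^{M-1-i}W_{M-1-i}Gd^i .$$
By (12), $\|\rho^0\|\le\Lambda S$ and $\|d^i\|\le\Lambda q^iS$. Therefore
$$\|\rho^M\|\le\big(2M+1+2M(M+1)\big)q^{M-1}\Lambda S\le2(M+1)^2q^{M-1}\Lambda S. \tag{13}$$

Let $z^*$ be the minimum-norm solution of $Hz+Vx^+=0$. Both $z^M$ and $z^*$ lie in the range of $H^\top$. Thus (11) gives
$$\|z^M-z^*\|\le\|\rho^M\|/\sigma\le\kappa\|\rho^M\|. \tag{14}$$

*Step 3: The end of the optimal plan.* We use a tail-cost argument that is standard in MPC without terminal conditions [18]. For any horizon, the minimum-norm plan from a state $\xi$ has norm at most $\|A\xi\|/\sigma\le\kappa\|\xi\|$. Put
$$J_k:=\sum_{s=k}^{T-1}\big(\|u^*_s\|^2+\|x^*_{s+1}\|^2\big).$$
Then $J_0\le\kappa^2\|x^+\|^2$. Each tail of $z^*$ is itself a minimum-norm plan, so for $1\le k\le T-1$,
$$J_k\le\kappa^2\|x_k^*\|^2\le\kappa^2(J_{k-1}-J_k).$$
Hence $J_k\le\omega^2J_{k-1}$, and
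$$\|z^*\|\le\kappa S,\qquad\|x^*_T\|\le\kappa\omega^{T-1}S. \tag{15}$$

*Step 4: Conclusion.* The next plan is $z^M$, and its residual is $\rho^M$. We have $\|\rho^M\|_\Lambda\le\sqrt T\Lambda^{T-1}\|\rho^M\|$. Inequalities (13)–(15) therefore give $S^+\le\theta_TS$, where
$$\theta_T:=\kappa\omega^{T-1}+2(\kappa+\sqrt T)(M+1)^2\Lambda^Tq^{M-1}.$$
Now $\Lambda q^\ell=\max\{q^\ell,\mu\}$ and $q^\ell\le q<\omega$. It follows that $\theta_T^{1/T}\to\max\{\omega,\mu\}$ as $T\to\infty$. Choose $T$ with $\theta_T\le\nu^T$.

Let $S_j$ be the value of $S$ in period $j$. The first plan is zero, so $S_0\le\Lambda^T\|x(0)\|$ and $S_j\le\nu^{jT}S_0$. For $j\ge1$, the plan of period $j$ has norm at most $\kappa(S_{j-1}+S_j)$ by (14) and (15). By Step 1, the states reached in period $j$ are within $S_j$ of the planned states. These bounds prove the lemma. ∎

### B. Proof of Theorem 1

We condition on the random seed of the controller, so the controller is deterministic. Let $t_*$ be the largest integer in the time window of (8). The case $t=0$ is trivial, so assume $t_*\ge1$.

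*Step 1: Ordering the products.* For the plant (7),
$$Ax+Bu=ax+cu+U(rx-cpu). \tag{16}$$
An evaluation of $h$ thus needs $N$ products with $U$. A product with $H_N^\top$ needs $N$ products with $U^\top$. The plant step at time $s$ needs the product of $U$ with
$$v(s):=rx(s)-cp\,u(s).$$

Assign iteration $j$ to *level* $j$, and assign the plant step at time $s$ to level $\lfloor\ell s\rfloor$. Since $\ell\ge1$, different plant steps have different levels. Two further facts hold.

- The vector $v(s)$ depends only on earlier plant steps and on iterations $j\le\ell s-1$. All of these have lower levels.
- The data available at the start of iteration $j$ come from earlier iterations and from plant steps at times $s\le j/\ell-1$. All of these have levels at most $j-1$.

Each level can therefore be executed in three *rounds*: a backward round of products with $U^\top$, a forward round of products with $U$, and another backward round. One of the two backward rounds is empty. The arguments of each round are determined by the results of earlier rounds.

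For $t\ge1$, the state $x(t)$ is determined after
$$L_t:=\lfloor\ell(t-1)\rfloor+1\le\ell t$$
levels. A level involves at most $2N+1$ vectors. In the first $L_{t_*}$ levels, both the number of vectors and the number of rounds are thus at most
$$Q:=3N\ell t_*\le\eta^2n/100 .$$

*Step 2: New directions are almost orthogonal to the past.* Let $\mathcal D$ be the subspace on which $U$ has been revealed. Initially $\mathcal D=\{0\}$. A round is described by subspaces $\mathcal V$ and $\mathcal E$.

- In a forward round, $\mathcal V$ is the span of the arguments projected onto $\mathcal D^\perp$. We put $\mathcal E=U\mathcal V$, and the new domain is $\mathcal D'=\mathcal D\oplus\mathcal V$.
- In a backward round, $\mathcal V$ is the span of the arguments projected onto $(U\mathcal D)^\perp$. We put $\mathcal E=U^\top\mathcal V$, and the new domain is $\mathcal D'=\mathcal D\oplus\mathcal E$.

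In both cases, let
$$\mathcal K:=\operatorname{span}\{x(0)\}+\mathcal D+U\mathcal D+\mathcal V.$$
We claim that, with the probability stated in the theorem, every round satisfies
$$\|P_{\mathcal K}P_{\mathcal E}\|\le\eta. \tag{17}$$

Conditionally on the earlier rounds, the restriction of $U$ to $\mathcal D^\perp$ is a uniformly distributed isometry onto $(U\mathcal D)^\perp$. This follows by induction. The subspace $\mathcal V$ is determined by the past, and revealing a uniform isometry or its inverse on a given subspace leaves the remaining part uniform (cf. [12, Lemma 3]).

In a forward round, $\mathcal E$ is consequently a uniform random subspace of $(U\mathcal D)^\perp$. Its dimension is at most $Q$, and the ambient dimension is at least $n-Q$. On this ambient space, $P_{\mathcal K}$ is the projection onto $\mathcal K\cap(U\mathcal D)^\perp$. That subspace is determined by the past and has dimension at most $Q+1\le2Q$. The same statements hold in a backward round, with $\mathcal D^\perp$ as the ambient space.

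If either subspace is zero, (17) is trivial. Otherwise, represent $\mathcal E$ as the range of a standard Gaussian matrix $Z$ in coordinates adapted to $\mathcal K$. Then
$$\|P_{\mathcal K}P_{\mathcal E}\|\le s_{\max}(Z_1)/s_{\min}(Z),$$
where $Z_1$ consists of at most $2Q$ rows of $Z$, and $s_{\max}$ and $s_{\min}$ denote the extreme singular values.

We use the following bounds [19, Theorem II.13]. For a $k_1\times k_2$ standard Gaussian matrix with $k_1\ge k_2$, and for $\tau>0$, each of the events
$$s_{\max}>\sqrt{k_1}+\sqrt{k_2}+\tau,\qquad s_{\min}<\sqrt{k_1}-\sqrt{k_2}-\tau$$
has probability at most $e^{-\tau^2/2}$. Take $\tau=\eta\sqrt n/10\ge\sqrt Q$. With conditional probability at least $1-2e^{-\eta^2n/200}$,
$$\|P_{\mathcal K}P_{\mathcal E}\|\le\frac{(\sqrt2+2)\tau}{\sqrt n-3\tau}\le\eta .$$
A union bound over at most $n$ rounds proves the claim. From now on, assume (17).

*Step 3: An interpolation bound.* For each $b\in\mathcal E$, there is $\delta\in\mathcal K+\mathcal E$ such that
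$$\delta\perp\mathcal K,\qquad P_{\mathcal E}\delta=b,\qquad\|\delta\|\le(1+\eta)\|b\|,\qquad\|\delta-b\|\le2\eta\|b\|. \tag{18}$$
To see this, let $R$ be the operator $P_{\mathcal E}P_{\mathcal K^\perp}$ on $\mathcal E$. It is symmetric, and $R\succeq(1-\eta^2)I$ by (17). The vector $\delta=P_{\mathcal K^\perp}R^{-1}b$ has the first two properties. Moreover,
$$\|\delta\|^2=b^\top R^{-1}b\le\frac{\|b\|^2}{1-\eta^2},\qquad\|\delta-b\|^2=\|\delta\|^2-\|b\|^2 .$$
The last two properties follow because $\eta\le1/2$.

*Step 4: A certificate.* We maintain a vector $y\in\operatorname{span}\{x(0)\}+\mathcal D+U\mathcal D$ such that
$$y^\top x(0)=1,\qquad y^\top v=p\,y^\top Uv\quad\text{for all }v\in\mathcal D. \tag{19}$$
On the revealed subspace, $y$ thus acts as a left eigenvector of $U$ with eigenvalue $1/p$.

Put $\psi:=\|P_{\mathcal D^\perp}y\|$. Condition (19) implies $\|P_{\mathcal D}y\|\le p\|y\|$, and therefore
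$$\|y\|\le\gamma\psi. \tag{20}$$
Initially $y=x(0)$ and $\psi=1$. In each round we replace $y$ by $y'=y+\delta$, where $\delta$ is given by (18) for a suitable $b$. Since $\delta\perp\mathcal K$, the existing relations (19) are preserved. Also,
$$y'\in\mathcal K+\mathcal E=\operatorname{span}\{x(0)\}+\mathcal D'+U\mathcal D'.$$
Because $y\in\mathcal K$, inequality (17) gives $\|P_{\mathcal E}y\|\le\eta\|y\|$.

In a *forward round*, take $b=p^{-1}UP_{\mathcal V}y-P_{\mathcal E}y$. For $v\in\mathcal V$, we obtain $p\,y'^\top Uv=y^\top v=y'^\top v$. Hence (19) holds on $\mathcal D'$. Since $\delta\perp\mathcal K$, and $\mathcal K$ contains $y$ and $\mathcal D'$,
$$\psi'^2=\psi^2-\|P_{\mathcal V}y\|^2+\|\delta\|^2 .$$
By (18) and (20), $\|\delta\|\le(1+\eta)(\|P_{\mathcal V}y\|/p+\eta\gamma\psi)$. The triangle inequality in $\mathbb R^2$ and the bound $\|P_{\mathcal V}y\|\le\psi$ now give
$$\psi'\le(1+\eta)\big(\psi/p+\eta\gamma\psi\big)\le(1+3\gamma\eta)\,\psi/p .$$

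In a *backward round*, take $b=pU^\top P_{\mathcal V}y-P_{\mathcal E}y$. For $w\in\mathcal V$ and $v=U^\top w$, we obtain $y'^\top v=p\,y^\top w=p\,y'^\top Uv$. Hence (19) again holds on $\mathcal D'$. Here $b\in\mathcal D'$ and $\|b\|\le(p+\eta)\|y\|\le\frac32\gamma\psi$. Therefore
$$\psi'\le\psi+\|\delta-b\|\le(1+3\gamma\eta)\,\psi .$$

Only forward rounds cost the factor $1/p$. After $L_t$ levels, (20) yields
$$\|y\|\le\gamma\big[(1+3\gamma\eta)^3/p\big]^{\ell t}. \tag{21}$$

*Step 5: Growth of the state.* After $L_t$ levels, the vectors $v(0),\dots,v(t-1)$ lie in $\mathcal D$. For $s<t$, equations (16) and (19) give
$$y^\top x(s+1)=a\,y^\top x(s)+c\,y^\top u(s)+p^{-1}y^\top v(s)=(a+r/p)\,y^\top x(s).$$
The input has cancelled. Thus $y^\top x(t)=(a+r/p)^t$, and (8) follows from (21) and the Cauchy–Schwarz inequality. ∎

### C. Proof of Theorem 2

By Lemma 1, the bound (5) can be achieved for every $\nu>\max\{\mu,\omega\}$. Since $\omega<1$, this proves sufficiency of (9). It also proves the upper bound on the growth factor when $\mu\ge1$.

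Conversely, suppose that a controller achieves (5) on the class with some $\nu<\mu$. Choose $p<q$ and $\eta\in(0,1/2]$ such that
$$\nu':=\mu_p(1+3\gamma\eta)^{-3\ell}>\nu,$$
and choose $c$ as in Lemma 2. Fix $t$ with $\gamma^{-1}\nu'^t>C\nu^t$. For sufficiently large $n$, this $t$ lies in the window of Theorem 1, and (8) holds with probability greater than $1/2$.

Hence, for some $U$, the bound (5) holds with probability less than $1/2$ over the seed of the controller. The corresponding plant belongs to $\mathcal P(a,r,\kappa)$, which is a contradiction. Thus no $\nu<\mu$ is achievable, and the remaining assertions follow. ∎

### D. Proof of Corollary 1

Let $r'=(1+r)/2$, $c=(r-1)/3$, and $\tilde B=c(I-U/2)$. Consider the plant with state $(\xi,\zeta)\in\mathbb R^{2n}$ and dynamics
$$\xi(t+1)=r'U\xi(t)+\tilde B\zeta(t),\qquad\zeta(t+1)=\tfrac12\zeta(t)+u(t).$$
Its state matrix has norm at most $r'+3c/2=r$. The feedback
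$$u=-\tfrac12\zeta-r'\tilde B^{-1}U(r'U\xi+\tilde B\zeta)$$
brings every state to zero in two steps. Its gain is bounded in terms of $r$ alone, because $\|\tilde B^{-1}\|\le2/c$. By (4), Assumption 1 holds with $\sigma$ and $\kappa$ depending only on $r$.

The plant step at time $t$ applies $U$ to $r'\xi(t)-c\zeta(t)/2$. This vector does not depend on $u(t)$. The step can therefore share level $t$ with iteration $t$, even though $u(t)$ depends on that iteration. Each iteration still needs $N$ products with $U$ and $N$ with $U^\top$.

Appendix B now applies with $(\xi,\zeta)$ in place of $(x,u)$ and with $(a,r,p,\ell)=(0,r',1/2,1)$. Take $\|\xi(0)\|=1$ and $\zeta(0)=0$. With the probability and time window of Theorem 1,
$$\|\xi(t)\|\ge\gamma^{-1}\big[r'(1+3\gamma\eta)^{-3}\big]^t .$$
For small $\eta$, the bracket exceeds one. The argument of Appendix C completes the proof. ∎

### E. Proof of Theorem 3

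Normalize $\|x(0)\|=1$, and use the levels of Appendix B. Linear combinations create no new powers of $U$. Each level raises the highest power by at most one and lowers the lowest power by at most one. By induction,
$$x(t)=F_t(U)x(0),\qquad u(t)=E_t(U)x(0)$$
for real Laurent polynomials $F_t$ and $E_t$ with
$$F_0=1,\qquad F_{t+1}(w)=(a+rw)F_t(w)+c(1-pw)E_t(w).$$
For $t\ge1$, the exponents of $F_t$ lie in $[-L_t,L_t]$. Setting $w=1/p$ in the recursion gives
$$F_t(1/p)=(a+r/p)^t. \tag{22}$$

(i) The case $t=0$ is trivial. If $0<2\ell t<n$, the vectors $U^kx(0)$ with $|k|\le L_t$ are orthonormal. Hence $\|x(t)\|$ is the norm of the coefficient vector of $F_t$. By (22) and the Cauchy–Schwarz inequality,
$$(a+r/p)^t\le\|x(t)\|\Big(\sum_{k\le L_t}p^{-2k}\Big)^{1/2}\le\frac{p^{-\ell t}}{\sqrt{1-p^2}}\,\|x(t)\| .$$

(ii) For a fixed-step controller, $F_t$ does not depend on $\varphi$, and $\|x(t)\|=|F_t(e^{\mathrm i\varphi})|$. The function $w\mapsto w^{L_t}F_t(1/w)$ is a polynomial. By (22), its value at $w=p$ is at least $\mu_p^t$. The logarithm of its modulus is subharmonic, and the Poisson kernel at $p$ is even in $\varphi$. Therefore
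$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\ln|F_t(e^{\mathrm i\varphi})|}{t}\,\frac{1-p^2}{|1-pe^{\mathrm i\varphi}|^2}\,d\varphi\ge\ln\mu_p .$$
Finite memory and bounded coefficients imply that $t^{-1}\ln|F_t(e^{\mathrm i\varphi})|$ is bounded above, uniformly in $t\ge1$ and $\varphi$. The reverse Fatou lemma gives (10). The last assertion follows because the weight in (10), including the factor $1/(2\pi)$, is a positive probability density. ∎
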